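# A short proof of the Lasso-MLE oracle inequality for finite mixture regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of Devijver's oracle inequality for penalized maximum likelihood over a random collection of sparse Gaussian mixture regression models. It uses one grid, two exponential moments and Jensen's inequality, and it gives explicit constants. The penalty has the original form, with one correction: its constant must in general depend logarithmically on the number of variables. This dependence is lost in the original computation, and we show that the inequality is false without it. We also give a self-contained proof of the underlying general model selection theorem, by a chaining argument without truncation.

## 1. Introduction

A mixture of regressions describes a population made of several groups, each with its own linear relation between covariates and response. When the covariates outnumber the observations, variables have to be selected. Städler, Bühlmann and van de Geer, in [13], use an $\ell_1$ penalty for this purpose. Devijver, in [3], uses this penalty only to propose sets of variables, refits each model by maximum likelihood, and chooses among the fits with a second penalty. The main result of [3], Theorem 3.2, bounds the risk of this *Lasso-MLE* estimator by a constant times the best sum of bias and penalty in the proposed collection. We use the numbering of the arXiv version throughout.

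The proof in [3] goes through a general model selection theorem, Theorem 4.1. That theorem extends results of Massart [7] and of Cohen and Le Pennec [2] to random collections, following Meynet [10]. It rests on a maximal inequality with bracketing, on peeling and on Bernstein's inequality. Applying it requires two-sided Gaussian brackets, the entropy of the simplex [5], an entropy integral and a fixed point equation. Later works, such as [4] and [11], use the same theorem.

Our proof, in Section 4, needs none of these tools. Every density of a model lies below one of finitely many functions whose mass is slightly larger than one, and the Hellinger affinity controls the likelihood of each of these functions.

The ingredients are classical. The affinity argument is that of Barron and Cover [1]; see also Kolaczyk and Nowak [6], and, for upper brackets, Wong and Shen [14] and Zhang [15]. Cohen and Le Pennec note in [2] that it applies to a discretized estimator, conditionally on the design. Here it is applied to the Lasso-MLE estimator itself, with a random design and a random collection. Gaussian densities are compared as in Maugis and Michel [8] and in [3]. The randomness of the collection is handled by a form of the variance bound of [10] and [3].

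We now fix notation. The pairs $(X_i,Y_i)$, $1\le i\le n$, are independent, and $Y_i$ has conditional density $s_0(\cdot|X_i)$. The $X_i$ may be deterministic or have different laws. For a function $g$ of $(x,y)$, put $Pg=\frac1n\sum_i Eg(X_i,Y_i)$. For nonnegative functions $u,u'$, put
$$
L(u)=\sum_{i=1}^n\log\frac{u(Y_i|X_i)}{s_0(Y_i|X_i)},\qquad
d^2(u,u')=\frac1n\sum_{i=1}^nE\int\Big(\sqrt{u(y|X_i)}-\sqrt{u'(y|X_i)}\Big)^2dy .
$$
For $\rho\in(0,1)$, the tensorized Kullback-Leibler and Jensen-Kullback-Leibler divergences from $s_0$ to a conditional density $t$ are
$$
KL(t)=P\log\frac{s_0}{t},\qquad JKL_\rho(t)=\frac1\rho KL\big((1-\rho)s_0+\rho t\big).
$$
Independence and $w\le e^{w-1}$ give, for every $g\ge0$,
$$
E\prod_{i=1}^n g(X_i,Y_i)\le \exp\big(n(Pg-1)\big).\tag{1}
$$

Section 2 describes the estimator, Section 3 states the oracle inequality, and Section 4 proves it. Section 5 proves the general theorem, and the Appendix contains the counterexample. Neither is used in Section 4.

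## 2. The Lasso-MLE procedure

### 2.1. Mixtures of Gaussian regressions

Let $x\in[0,1]^p$ and $y\in\mathbb R^q$, and let $\Phi_{\mu,\sigma}$ be the density of $N(\mu,\sigma^2)$. Fix $A_\beta>0$ and $0<a_\Sigma\le A_\Sigma$. An index $m=(k,J)$ consists of a number of components $k\geq1$ and a set $J\subset\{1,\dots,p\}\times\{1,\dots,q\}$. The model $S_m$, written $\mathcal S^{\mathcal B}_{(k,J)}$ in [3], consists of the densities
$$
t(y|x)=\sum_{r=1}^k\pi_r\prod_{z=1}^q\Phi_{\mu_{r,z}(x),\,\sigma_{r,z}}(y_z),\qquad 
\mu_{r,z}(x)=\sum_{j:(j,z)\in J}\beta_{r,j,z}\,x_j,\tag{2}
$$
where $\pi$ is a probability vector, $|\beta_{r,j,z}|\le A_\beta$ and $a_\Sigma\le\sigma_{r,z}\le A_\Sigma$. Its dimension is $D_m=k(|J|+q+1)-1$.

### 2.2. The estimator

Let $\mathcal M$ be a deterministic set of indices. The Lasso, run with several regularization parameters, produces a nonempty random subset $\hat{\mathcal M}\subset\mathcal M$. We allow $\hat{\mathcal M}$ to depend on the data in any way. One maximizes the likelihood in each model of $\hat{\mathcal M}$, and keeps the fit with the largest penalized log-likelihood. The result $\hat s\in S_{\hat m}$, assumed measurable, satisfies
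$$
L(\hat s)-\mathrm{pen}(\hat m)\ge L(t)-\mathrm{pen}(m)-\eta\qquad\text{for all }m\in\hat{\mathcal M},\ t\in S_m,\tag{3}
$$
with $\eta=0$. In the general statements, a tolerance $\eta\ge0$ allows for approximate maximization.

## 3. An oracle inequality for the selected estimator

As in [3], each model that can enter the collection must contain a density which dominates a multiple of $s_0$.

**Assumption (T).** There are $\tau>0$ and densities $\bar s_m\in S_m$ such that $\bar s_m\ge e^{-\tau}s_0$ for all $m\in\mathcal M$.

**Theorem 3.1.** *Assume (T). Put $R=9+2A_\beta/a_\Sigma+\log(A_\Sigma/a_\Sigma)$, and for $m=(k,J)$ let $B_m$ be any number with $B_m^2\ge\log\big(8qR\,(1\vee|J|)\big)$. Suppose that, for all $m\in\mathcal M$,*
$$
\mathrm{pen}(m)\ge 6D_m\left[B_m^2-\log\Big(\frac{D_m}{n}B_m^2\wedge1\Big)+(1\vee\tau)\log\frac{4epq}{D_m\wedge pq}\right].\tag{4}
$$
*Then, for every $\rho\in(0,1)$, the Lasso-MLE estimator satisfies*
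$$
E\,JKL_\rho(\hat s)\le\frac{8}{1-\rho}\,E\inf_{m\in\hat{\mathcal M}}\Big(KL(\bar s_m)+\frac{\mathrm{pen}(m)}n\Big).\tag{5}
$$
*In particular, if $KL(\bar s_m)\le\inf_{t\in S_m}KL(t)+\delta_{KL}/n$ for all $m$, then, with $C_1=8/(1-\rho)$,*
$$
E\,JKL_\rho(\hat s)\le C_1E\inf_{m\in\hat{\mathcal M}}\Big(\inf_{t\in S_m}KL(t)+\frac{\mathrm{pen}(m)}n\Big)+\frac{C_1\delta_{KL}}n .
$$

This is Theorem 3.2 of [3], read as in its proof: the penalty is added to the unnormalized negative log-likelihood, and the bias is that of the bounded model. In the last logarithm of (4), [3] has $D_m-q^2$ in place of $D_m$. Our condition is weaker and is always defined.

The one substantial difference concerns $B_m$. In [3] it is announced as a constant $B(A_\beta,A_\Sigma,a_\Sigma,q)$. However, the net built there has mesh $\epsilon/(\sqrt2(p^2q+3q/4))$, and the factor $p^2$ disappears in Proposition 4.3. Once it is restored, $B^2$ contains $\log(p^2q)$. Theorem 3.1 covers this corrected statement, since $B_m^2=\log(8pq^2R)$ is allowed for all $m$. The uncorrected statement is false.

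**Proposition 3.2.** *Let $q=A_\beta=a_\Sigma=A_\Sigma=\tau=1$. Fix any $\kappa>0$, $B>0$ and $\rho\in(0,1)$, and use the penalty printed in [3],*
$$
\mathrm{pen}(m)=\kappa D_m\left[B^2-\log\Big(\frac{D_m}nB^2\wedge1\Big)+\log\frac{4ep}{(D_m-1)\wedge p}\right].
$$
*There is a sequence of problems with i.i.d. observations and $n\to\infty$, in which $\hat{\mathcal M}=\mathcal M$ consists of two models that both contain $s_0$, such that*
$$
\min_{m\in\mathcal M}\frac{\mathrm{pen}(m)}n\to0\qquad\text{and}\qquad\liminf E\,JKL_\rho(\hat s)>0 .
$$

**Remark 3.3.** The correction matters only for very large models. Suppose that $D_m\le(n\vee pq)^{1-c}$ for some $c>0$. Then
$$
\log(1\vee|J|)\le c^{-1}\log\frac{n\vee pq}{D_m},
$$
and the last logarithm is at most the bracket in (4) computed with $B^2=\log(8qR)$. For such models the printed penalty is therefore valid, with this $B$ and $\kappa=6(1+1/c)$.

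## 4. Tools and proof

### 4.1. Selection in a random collection

In this subsection, $(S_m)_{m\in\mathcal M}$ is any countable collection of sets of conditional densities.

**Assumption (K).** There are weights $x_m\ge0$ with $\sum_{m\in\mathcal M}e^{-x_m}\le\Sigma<\infty$.

**Lemma 4.1.** *Assume (T) and (K). Let $\ell\ge0$ be a loss function, and let $\gamma>0$, $\Gamma\ge1$ and $0<\varepsilon\le1$. Suppose that for each $m$ there are a random variable $Z_m$ and a number $\Delta_m$ such that*
$$
L(t)+n\ell(t)\le Z_m\ \text{ for all }t\in S_m\text{, almost surely},\qquad Ee^{\gamma Z_m}\le\Gamma e^{\Delta_m},
$$
*and that*
$$
\mathrm{pen}(m)\ge\frac{\Delta_m+x_m}\gamma\ \vee\ \frac{(2+\tau)x_m}\varepsilon .
$$
*Then every estimator satisfying (3) obeys*
$$
E\,\ell(\hat s)\le E\inf_{m\in\hat{\mathcal M}}\Big((1+\varepsilon)KL(\bar s_m)+\frac{2\,\mathrm{pen}(m)}n\Big)+\Big(\frac1\gamma+\frac{2+\tau}\varepsilon\Big)\frac{\log(\Gamma\Sigma)}n+\frac\eta n .
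$$

*Proof.* Take two suprema over the deterministic set $\mathcal M$:
$$
U=\sup_m\big\{Z_m-\mathrm{pen}(m)\big\},\qquad V=\sup_m\big\{-L(\bar s_m)-(1+\varepsilon)nKL(\bar s_m)-\mathrm{pen}(m)\big\}.
$$
By (3), for every $m\in\hat{\mathcal M}$,
$$
n\ell(\hat s)\le Z_{\hat m}-L(\hat s)\le(1+\varepsilon)nKL(\bar s_m)+2\,\mathrm{pen}(m)+U+V+\eta .
$$
It remains to bound $EU$ and $EV$. Replacing the supremum by a sum gives $Ee^{\gamma U}\le\Gamma\Sigma$. By Jensen's inequality, $EU\le\gamma^{-1}\log(\Gamma\Sigma)$.

For $V$ we use
$$
w^2\le(2+\tau)(e^{-w}-1+w)\qquad\text{for }w\le\tau .
$$
For $w\le0$ this follows from $e^{-w}-1+w\ge w^2/2$. For $w\geq0$, the function $(2+w)(e^{-w}-1+w)-w^2$ vanishes at $0$ and has derivative $1-(1+w)e^{-w}\ge0$.

Put $\lambda=\varepsilon/(2+\tau)$ and $W=\log(s_0/\bar s_m)\le\tau$. Since $\lambda W\le1$,
$$
e^{\lambda W}\le1+\lambda W+\lambda^2W^2\le1+\lambda W+\lambda\varepsilon(e^{-W}-1+W).
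$$
We have $Pe^{-W}\le1$ and $PW=KL(\bar s_m)$, so (1) gives
$$
Ee^{-\lambda L(\bar s_m)}\le e^{\lambda(1+\varepsilon)nKL(\bar s_m)}.
$$
Hence $Ee^{\lambda V}\le\sum_me^{-\lambda\,\mathrm{pen}(m)}\le\Sigma$, and $EV\le\lambda^{-1}\log\Sigma$. ∎

### 4.2. Rounding the parameters

We return to the models (2).

**Lemma 4.2.** *For $0<\theta\le1$ there is a set $\mathcal U$ of at most $(e^{B_m^2}/\theta)^{2D_m}$ nonnegative functions such that every $t\in S_m$ lies below some $u\in\mathcal U$, and $\int u(y|x)\,dy\le1+\theta$ for all $u\in\mathcal U$ and all $x$.*

*Proof.* Put $\delta=\theta/(8q)$ and round the parameters of $t$ as follows.

- Round each $\beta_{r,j,z}$ towards zero to a multiple of $\delta a_\Sigma/|J|$. There are at most $R|J|/\delta$ possible values. Each mean $\mu=\mu_{r,z}(x)$ moves to a value $\mu'$ with $|\mu-\mu'|\le\delta a_\Sigma$.
- Replace each $\sigma=\sigma_{r,z}$ by the number $\sigma'=a_\Sigma e^{j\delta}$, with $j$ an integer, that lies in $[e^\delta\sigma,e^{2\delta}\sigma)$. There are at most $R/\delta$ possible values.
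- Round each $\pi_r$ up to a multiple of $\delta/k$. The new weights sum to at most $1+\delta$, so the number of possible vectors is at most $\binom{\lfloor k/\delta\rfloor+2k}{k}\le(3e/\delta)^k\le(R/\delta)^k$.

The Cauchy-Schwarz inequality gives
$$
\frac{(y-\mu')^2}{\sigma'^2}\le\frac{(y-\mu)^2}{\sigma^2}+\frac{(\mu-\mu')^2}{\sigma'^2-\sigma^2}.
$$
Since $\sigma'^2-\sigma^2\ge2\delta a_\Sigma^2$, it follows that $\Phi_{\mu,\sigma}/\Phi_{\mu',\sigma'}\le(\sigma'/\sigma)e^{\delta/4}\le e^{3\delta}$.

Let $u$ be $e^{3q\delta}$ times the expression (2) with the rounded parameters. Then $t\le u$, and $\int u\,dy\le e^{4q\delta}=e^{\theta/2}\le1+\theta$. The number of such functions is at most $\big(R(1\vee|J|)/\delta\big)^{D_m+1}\le(e^{B_m^2}/\theta)^{2D_m}$. ∎

### 4.3. Proof of Theorem 3.1

*The exponential moment.* Fix $m$. Take $\mathcal U$ from Lemma 4.2 with $\theta=(D_mB_m^2/n)\wedge1$, and put
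$$
Z_m=n\theta+\max_{u\in\mathcal U}\big\{L(u)+nd^2(s_0,u)\big\}.
$$
If $t\le u$, then $L(t)\le L(u)$. Also $d^2(t,u)\le\theta$, because $(\sqrt u-\sqrt t)^2\le u-t$. The triangle inequality gives $\frac12d^2(s_0,t)\le d^2(s_0,u)+\theta$, and therefore
$$
L(t)+\tfrac n2d^2(s_0,t)\le Z_m\qquad\text{for all }t\in S_m .
$$
Expanding the square in $d^2(s_0,u)$ gives $2\big(P\sqrt{u/s_0}-1\big)\le\theta-d^2(s_0,u)$. By (1) with $g=\sqrt{u/s_0}$,
$$
Ee^{Z_m/2}\le|\mathcal U|\,e^{n\theta}\le e^{\Delta_m},\qquad\text{where }\Delta_m=3D_m(B_m^2-\log\theta).
$$

*The weights.* Let $x_m=D_m\log\frac{4epq}{D_m\wedge pq}$. We have $D_m\ge k+|J|$, and $j\mapsto(epq/j)^j$ increases on $(0,pq]$. Hence $\binom{pq}{|J|}\le\big(\frac{epq}{D_m\wedge pq}\big)^{D_m}$, and
$$
\sum_me^{-x_m}\le\sum_{k\ge1}\sum_{j\ge0}4^{-k-j}<1 .
$$
By (4), Lemma 4.1 applies with $\ell(t)=\frac12d^2(s_0,t)$, $\gamma=\frac12$ and $\varepsilon=\Gamma=\Sigma=1$. It yields
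$$
E\,d^2(s_0,\hat s)\le4E\inf_{m\in\hat{\mathcal M}}\Big(KL(\bar s_m)+\frac{\mathrm{pen}(m)}n\Big).
$$

*The loss.* Put
$$
f(v)=\frac1\rho\log(1-\rho+\rho v^2),\qquad v\geq 0.\tag{6}
$$
Then $f(1)=0$, $f'(1)=2$, and
$$
f''(v)=\frac{2(1-\rho-\rho v^2)}{(1-\rho+\rho v^2)^2}\ge-\frac2{1-\rho}.
$$
For $v=\sqrt{t/s_0}$ we have $2(1-Pv)=d^2(s_0,t)$ and $P(v-1)^2\le d^2(s_0,t)$. By Taylor's formula,
$$
JKL_\rho(t)=-Pf(v)\le2(1-Pv)+\frac{P(v-1)^2}{1-\rho}\le\frac2{1-\rho}\,d^2(s_0,t).
$$
This proves (5). ∎

## 5. The general model selection theorem

### 5.1. Statement

Let $(S_m)_{m\in\mathcal M}$ again be any countable collection; $dy$ may be any $\sigma$-finite measure. Let $H(\delta,S)$ be the logarithm of the smallest size of a set of functions that contains, for each $t\in S$, some $u\ge t$ with $d(t,u)\le\delta$. This is at most the bracketing entropy used in [3].

**Assumption (H$_m$).** There is a function $\phi_m$, with $\phi_m(\sigma)/\sigma$ non-increasing, such that for all $\sigma>0$ and $s\in S_m$,
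$$
\int_0^\sigma\sqrt{H\big(\delta,\{t\in S_m:d(s,t)\le\sigma\}\big)}\,d\delta\le\phi_m(\sigma).
$$
The complexity of $S_m$ is $\mathcal D_m=n\sigma_m^2$, where $\sigma_m$ solves $\phi_m(\sigma)/\sigma=\sqrt n\,\sigma$.

**Theorem 5.1.** *Assume (T), (K), and (H$_m$) for all $m$. For $\rho\in(0,1)$ and $C_1>1$ there are constants $\kappa_0$ and $C_2$, depending only on $\rho$ and $C_1$, with the following property. If $\mathrm{pen}(m)\ge\kappa_0\big(\mathcal D_m+(1\vee\tau)x_m\big)$ for all $m$, then every estimator satisfying (3) obeys*
$$
E\,JKL_\rho(\hat s)\le C_1E\inf_{m\in\hat{\mathcal M}}\Big(KL(\bar s_m)+\frac{2\,\mathrm{pen}(m)}n\Big)+C_2(1\vee\tau)\frac{\Sigma^2}n+\frac{C_1\eta}n .
$$

This is Theorem 4.1 of [3], without its separability assumption. Our $\eta$ is the sum $\eta+\eta'$ there. The bound printed in [3] has coefficient one in front of this tolerance and omits $\delta_{KL}$, although the proof carries a larger coefficient and $\delta_{KL}$ until its last display. We obtain the printed form when the tolerances are bounded by a fixed constant, and do not claim it otherwise.

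**Remark 5.2.** For the mixture models, Lemma 4.2 gives $H(\delta,S_m)\le2D_m\big(B_m^2+2\log_+(1/\delta)\big)$. Let $\phi_m(\sigma)$ be the integral over $(0,\sigma)$ of the square root of this bound. Then $\sigma_m^2\ge D_mB_m^2/n$, and Jensen's inequality gives
$$
\mathcal D_m\le 2D_m\big(B_m^2+2+2\log_+(1/\sigma_m)\big)\le4D_m\Big[B_m^2-\log\Big(\frac{D_m}nB_m^2\wedge1\Big)\Big].
$$
So the factor in front of the bias in Theorem 3.1 can be any $C_1>1$, if the constant $6$ in (4) is replaced by one depending on $\rho$ and $C_1$.

### 5.2. Chaining with decreasing upper bounds

Chaining with brackets usually relies on adaptive truncation, as in Ossiander [12], Wong and Shen [14] and Massart [7]. We use the standard nested brackets, but keep only their upper ends. All increments of the chain are then nonpositive. A sum of independent nonpositive variables has a sub-Gaussian upper tail (see Maurer [9]), so nothing needs to be truncated.

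With $f$ as in (6), write
$$
F_u=f\big(\sqrt{u/s_0}\big),\qquad \nu(g)=\sum_{i=1}^ng(X_i,Y_i)-nPg,\qquad b=\frac1{\sqrt{\rho(1-\rho)}}\ge2 .
$$
Since $0\le f'\le b$, the map $u\mapsto F_u$ is increasing, and
$$
P(F_u-F_{u'})^2\le b^2d^2(u,u').\tag{7}
$$
By (1), $\log Ee^{\lambda\nu(g)}\le nP(e^{\lambda g}-1-\lambda g)$. This gives two bounds:
$$
\log Ee^{\lambda\nu(g)}\le\tfrac12\lambda^2nPg^2\qquad\text{if }g\le0\text{ and }\lambda>0,\tag{8}
$$
$$
\log Ee^{\lambda\nu(F_u)}\le2\lambda^2b^2nd^2(s_0,u)\qquad\text{if }0<\lambda\le\rho/2.\tag{9}
$$
Indeed, $e^w-1-w\le w^2/2$ for $w\le0$. This proves (8), and it handles the points where $v=\sqrt{u/s_0}\le1$ in (9). For $v\ge1$, the derivative of $e^{\lambda f(v)}$ is
$$
2\lambda v(1-\rho+\rho v^2)^{\lambda/\rho-1}\le2\lambda/\sqrt\rho\le2\lambda b .
$$
Thus $e^{\lambda f(v)}-1\le2\lambda b(v-1)$, and (9) follows from $e^w-1-w\le(e^w-1)^2/2$ for $w\ge0$.

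**Lemma 5.3.** *Assume (H$_m$). Let $0<\lambda\le\rho/2$ and $r>0$ satisfy $\xi:=\lambda^2nr^2\ge\mathcal D_m+1$. Outside an event of probability at most $2e^{-\xi}$,*
$$
\nu(F_t)\le40b^2\lambda nr^2\qquad\text{for all }t\in S_m\text{ with }d(s_0,t)\le r .
$$

*Proof.* Let $T$ be the set of these $t$, assumed nonempty. It lies in a ball of radius $2r$ centred in $S_m$. Since $r\ge\sigma_m$, we have $\phi_m(2r)\le2r\sqrt{\mathcal D_m}$. Put $\delta_j=2^{1-j}r$, $H_j=H(\delta_j,T)$ and $h_j=\sum_{i=0}^j\sqrt{H_i}$. Comparison with the entropy integral gives $\sum_{j\ge0}2^{-j}\sqrt{H_j}\le2\sqrt\xi$. Hence
$$
H_0\le4\xi,\qquad\sum_{j\ge1}2^{-j}h_j\le4\sqrt\xi .
$$

For each $j$, fix a set of $e^{H_j}$ upper bounds for $T$ at precision $\delta_j$. Given $t\in T$, choose its upper bound in each set, and let $u_j$ be the minimum of those of levels $0,\dots,j$. Then
$$
u_0\ge u_1\ge\dots\ge t,\qquad d(t,u_j)\le\delta_j .
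$$

We have $d(s_0,u_0)\le3r$. By (9), Markov's inequality and a union bound, outside an event of probability $e^{-\xi}$, every possible $u_0$ satisfies
$$
\nu(F_{u_0})\le18b^2\lambda nr^2+\frac{H_0+\xi}\lambda\le(18b^2+5)\lambda nr^2 .
$$

For $j\ge1$, the increment $g_j=F_{u_j}-F_{u_{j-1}}$ is nonpositive, and $Pg_j^2\le b^2\delta_{j-1}^2$ by (7). As $t$ varies, it ranges over at most $e^{h_j^2}$ functions. By (8), optimized in its parameter, outside an event of probability $e^{-\xi-j}$ all of them satisfy
$$
\nu(g_j)\le b\,\delta_{j-1}\sqrt{2n}\,\big(h_j+\sqrt j+\sqrt\xi\big).
$$
Since $\sum_{j\ge1}2^{-j}\sqrt j\le2\le2\sqrt\xi$, these bounds sum to at most $28\sqrt2\,b\lambda nr^2$.

As $b\ge2$, outside an event of probability $2e^{-\xi}$ we get $\nu(F_{u_j})\le40b^2\lambda nr^2$ for all $t$ and $j$. Finally, $F_t\le F_{u_j}$ and (7) give $\nu(F_t)\le\nu(F_{u_j})+nb\delta_j$. Let $j\to\infty$. ∎

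### 5.3. Proof of Theorem 5.1

For $w=(1-\rho)s_0+\rho t$ we have
$$
|\sqrt w-\sqrt{s_0}|=\frac{\rho|t-s_0|}{\sqrt w+\sqrt{s_0}}\ge\frac\rho2|\sqrt t-\sqrt{s_0}| .
$$
Moreover $KL(w)\ge d^2(s_0,w)$, because $-\log v^2\ge2(1-v)$. Therefore
$$
JKL_\rho(t)\ge\frac\rho4\,d^2(s_0,t).\tag{10}
$$

Define $\varepsilon\in(0,1)$ by $\frac{1+\varepsilon}{1-\varepsilon}=C_1$, and put
$$
\alpha=\frac{\varepsilon\rho}4,\qquad\lambda=\frac\alpha{40b^2},\qquad\gamma=\frac{\lambda^2}{2\alpha}.
$$
Fix $m$, and let $l_0=\lceil(\mathcal D_m+1)/(2\gamma)\rceil$. For each integer $l\ge l_0$, apply Lemma 5.3 with $\alpha nr^2=l$. Outside an event $\Omega_l$ of probability at most $2e^{-2\gamma l}$, every $t\in S_m$ with $\alpha nd^2(s_0,t)\le l$ satisfies $\nu(F_t)\le l$.

Let $Z_m$ be the least integer $z\ge l_0$ such that no $\Omega_l$ with $l\ge z$ occurs. It is almost surely finite, and
$$
Ee^{\gamma Z_m}\le e^{\gamma l_0}+\sum_{l\ge l_0}2e^{\gamma(l+1)-2\gamma l}\le\Gamma e^{\mathcal D_m},
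$$
where $\Gamma\geq1$ depends only on $\gamma$.

For $t\in S_m$, take $l=Z_m\vee\lceil\alpha nd^2(s_0,t)\rceil$. Using $Z_m\ge1$ and (10), we get
$$
\nu(F_t)\le Z_m+\alpha nd^2(s_0,t)\le Z_m+\varepsilon nJKL_\rho(t).
$$
Concavity of the logarithm gives $\log(t/s_0)\le F_t$, and $PF_t=-JKL_\rho(t)$. Hence
$$
L(t)+(1-\varepsilon)nJKL_\rho(t)\le Z_m .
$$

Take $\kappa_0=\gamma^{-1}\vee(3/\varepsilon)$, and apply Lemma 4.1 with $\ell=(1-\varepsilon)JKL_\rho$ and $\Delta_m=\mathcal D_m$. Dividing by $1-\varepsilon$ and using $\log(\Gamma\Sigma)\le\Gamma^2\Sigma^2$ proves the theorem. If $\eta+\delta_{KL}\le c$, replacing $\Gamma$ by $e^c\Gamma$ before this last inequality absorbs both tolerances into $C_2$. ∎

## References

1. A. R. Barron and T. M. Cover. Minimum complexity density estimation. *IEEE Trans. Inform. Theory* 37, 1991.
2. S. X. Cohen and E. Le Pennec. Conditional density estimation by penalized likelihood model selection and applications. arXiv:1103.2021.
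3. E. Devijver. Finite mixture regression: a sparse variable selection by model selection for clustering. arXiv:1409.1331, 2014.
4. E. Devijver. Joint rank and variable selection for parsimonious estimation in a high-dimensional finite mixture regression model. arXiv:1501.00442.
5. C. Genovese and L. Wasserman. Rates of convergence for the Gaussian mixture sieve. *Ann. Statist.* 28, 2000.
6. E. D. Kolaczyk and R. D. Nowak. Multiscale likelihood analysis and complexity penalized estimation. *Ann. Statist.* 32, 2004.
7. P. Massart. *Concentration Inequalities and Model Selection*. Lecture Notes in Math. 1896, Springer, 2007.
8. C. Maugis and B. Michel. A non asymptotic penalized criterion for Gaussian mixture model selection. *ESAIM Probab. Stat.* 15, 2011.
9. A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.* 4, 2003.
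10. C. Meynet. *Variable selection in model-based clustering for high-dimensional data*. PhD thesis, Université Paris-Sud, 2012.
11. T. Nguyen, H. D. Nguyen, F. Chamroukhi and F. Forbes. A non-asymptotic approach for model selection via penalization in high-dimensional mixture of experts models. arXiv:2104.02640.
12. M. Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. *Ann. Probab.* 15, 1987.
13. N. Städler, P. Bühlmann and S. van de Geer. $\ell_1$-penalization for mixture regression models. *TEST* 19, 2010.
14. W. H. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* 23, 1995.
15. T. Zhang. From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.* 34, 2006.

## Appendix: proof of Proposition 3.2

The true density will have $h$ components. In the larger model, $o(h)$ components will fit a fixed fraction of the sample, and the resulting gain in likelihood will exceed the penalty.

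**Step 1: construction.** Throw $\lceil h/2\rceil$ balls independently and uniformly into $h$ cells, and let $M_h$ be the expected largest load. Then $M_h\to\infty$, because for each fixed $j$ the proportion of cells with $j$ balls tends in probability to $e^{-1/2}2^{-j}/j!>0$. Put $g=\lceil4h/M_h\rceil$, so that $g\ge4$ and $g/h\to0$.

We fix $h$ large, depending on $\kappa$ and $B$, with $2g\le h$. We then let $N\to\infty$ along powers of two, with $n=Nh$. Let $(\chi_w(a))_{1\le w,a\le N}$ be a Hadamard matrix, that is, a matrix with entries $\pm1$ and orthogonal rows.

To generate an observation, draw independently $A$ uniform on $\{1,\dots,N\}$, variables $C,V_1,\dots,V_g$ uniform on $\{0,\dots,h-1\}$, and $\zeta\sim N(0,1)$. Set $Y=C+\zeta$. The vector $X$ has $p=h+gh+2N$ coordinates:

- $h$ coordinates equal to $1$;
- $h$ copies of each $V_r/h$;
- the $2N$ numbers $(1\pm\chi_w(A))/2$.

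Thus $X$ is uniform on $Nh^g$ points of $[0,1]^p$. With $\Phi=\Phi_{0,1}$,
$$
s_0(y|x)=\frac1h\sum_{c=0}^{h-1}\Phi(y-c)\le\frac2h .
$$

Both models have $k=h+2g$ components. The model $m_0$ uses the first $h$ coordinates, and $m_1$ uses all of them. Both contain $s_0$, since components may be repeated, so (T) holds with $\bar s_m=s_0$. For large $N$ we have $D_{m_1}>p$ and $n\le D_{m_1}\le5n$. Hence
$$
\mathrm{pen}(m_0)=O(\log n),\qquad\mathrm{pen}(m_1)\le c_0n,
$$
where $c_0=5\kappa\big[B^2-\log(B^2\wedge1)+\log(4e)\big]$ does not depend on $h$.

**Step 2: a density with a large likelihood.** Given the labels $A_1,\dots,A_n$, the residues $W_{i,r}=(C_i-V_{i,r})\bmod h$ are independent and uniform. Let $\mu_r(a)\in\{0,\dots,h-1\}$ be a most frequent value of $W_{i,r}$ in the class $\{i:A_i=a\}$. Ties are broken independently and uniformly.

Say that $i$ is *captured* if $W_{i,r}=\mu_r(A_i)$ for some $r$. In that case $C_i$ equals $V_{i,r}+\mu_r(A_i)$ or $V_{i,r}+\mu_r(A_i)-h$.

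Condition on the labels, and suppose that the class of $i$ has size between $h/2$ and $2h$. By symmetry, each $r$ captures $i$ with probability at least $M_h/(2h)$, independently over $r$. So $i$ is captured with conditional probability at least $1-e^{-2}$. The size of its class has mean in $[h,h+1]$ and variance at most $h$. By Chebyshev's inequality, for large $h$, each $i$ is captured with probability at least $3/4$.

Expand $\mu_r=\frac{h-1}2+\sum_wc_{r,w}\chi_w$, where
$$
c_{r,w}=\frac1N\sum_{a=1}^N\Big(\mu_r(a)-\frac{h-1}2\Big)\chi_w(a).
$$
The variables $\mu_r(1),\dots,\mu_r(N)$ are independent and uniform. By Hoeffding's inequality, $|c_{r,w}|>1$ has probability at most $2e^{-2N/h^2}$. For large $N$, the event $G$ that all $|c_{r,w}|\le1$ therefore has probability at least $3/4$.

On $G$, both $V_r+\mu_r(A)$ and $V_r+\mu_r(A)-h$ are linear forms in $X$ with coefficients in $[-1,1]$. So $S_{m_1}$ contains
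$$
t(y|X)=\frac12s_0(y|X)+\frac1{4g}\sum_{r=1}^g\Big[\Phi\big(y-V_r-\mu_r(A)\big)+\Phi\big(y-V_r-\mu_r(A)+h\big)\Big].
$$
Outside $G$, put $t=s_0$.

We always have $t(Y_i|X_i)\ge\Phi(\zeta_i)/(2h)$. With probability at least $1/2$, the event $G$ holds and $i$ is captured, and then $t(Y_i|X_i)\ge\Phi(\zeta_i)/(4g)$. Since $E\log(\Phi(\zeta)/2)\ge-3$, inequality (3) gives, for $h$ large enough,
$$
\frac1n\sum_{i=1}^nE\log\big(h\,\hat s(Y_i|X_i)\big)\ge\frac12\log\frac h{2g}-3-c_0\ge3 .\tag{11}
$$

**Step 3: a lower bound on the risk.** Call $i$ a *peak* if $h\,\hat s(Y_i|X_i)\ge e^2$. Since $\hat s\le1$, (11) shows that the expected number of peaks is at least $n/\log h$. The expected number of indices $i$ whose $X_i$ is repeated in the sample is at most
$$
\frac{n^2}{Nh^g}=nh^{1-g}\le\frac n{2\log h}.
$$
So the peaks occupy, in expectation, at least $n/(2\log h)$ distinct design points. Each of these points has probability $h^{1-g}/n$.

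At such a point $x$, the function $\hat s(\cdot|x)-s_0(\cdot|x)$ is $1$-Lipschitz and exceeds $5/h$ somewhere. Its $L^1$ norm is therefore at least $25/h^2$. By the Cauchy-Schwarz inequality,
$$
\int\big(\sqrt{\hat s(y|x)}-\sqrt{s_0(y|x)}\big)^2dy\ge\frac14\,\big\|\hat s(\cdot|x)-s_0(\cdot|x)\big\|_1^2\ge h^{-4}.
$$
With (10), we conclude that for all large $N$,
$$
E\,JKL_\rho(\hat s)\ge\frac{\rho\,h^{-3-g}}{8\log h}.
$$
This bound is positive and does not depend on $n$, whereas $\mathrm{pen}(m_0)/n\to0$. ∎
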